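\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,empheq,xcolor}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{nosep,label=(\roman*)}
\definecolor{myblue}{rgb}{.8,.8,1}
\newcommand*\mybluebox[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\ord}{\operatorname{ord}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\textsc{Projections onto polynomial constraint sets:
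closed forms and a characterization of hyperbolas}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The projection onto a hyperbola or a bilinear constraint set can be written in
radicals. We prove a converse in every finite dimension. Let $f$ be a real form
of degree at least two with a simple real zero, for instance a squarefree
indefinite form, and let $\gamma\neq0$. Then the projection onto $\{f=\gamma\}$
has a closed form on some ball if and only if
$f=a\|x_1\|^2-b\|x_2\|^2$, where $a,b>0$ and $x_1,x_2$ are components in
orthogonal subspaces. If a polynomial of degree at least three has a leading
form with a simple real zero, then at most finitely many of its level sets have
a closed-form projection.
\end{abstract}

\section{Introduction}

Our standing assumption is that
\begin{empheq}[box=\mybluebox]{equation}
\text{$X=\RR^n$, with inner product $\scal{\cdot}{\cdot}$ and norm $\|\cdot\|$,}
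\end{empheq}
and that $F\colon X\to\RR$ is a polynomial of degree $m\geq2$. Its homogeneous
part of degree $m$, the \emph{leading form}, is denoted by $f$. We study the
projection $P_{C_\gamma}$ onto the \emph{polynomial constraint set}
\begin{empheq}[box=\mybluebox]{equation}
C_\gamma:=\{x\in X\mid F(x)=\gamma\}.
\end{empheq}
Elser's learning and factorization algorithms \cite{Elser1,Elser2} call such
projections in every iteration. For the bilinear constraint
$\scal{x}{y}=\gamma$, Bauschke, Krishan Lal and Wang \cite{BLW} found a complete
formula, valid in every Hilbert space, in terms of a root of a quartic. Their
work on hyperbolic paraboloids \cite{BLW2} leads to a quintic, and for the
constraint $\det A=1$ one uses iterative methods \cite{JS}. One would like to
know which other constraints have a formula like that of \cite{BLW}.

The Euclidean distance degree \cite{DHOST,BD} counts the complex critical points
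of a projection problem, but a large degree does not rule out a formula. The
deciding invariant is a Galois group. Galois groups have been used in this way
in geometric optimization and computer vision \cite{Bajaj,NHS}; see \cite{Duff}
for a general framework. The results we know of treat individual problems, or
systems with generic coefficients \cite{Harris,Esterov}. Genericity is of no
help here, because the constraints that have formulas are highly special.

We say that $f$ has a \emph{simple zero} if $f(p)=0$ and $\nabla f(p)\neq0$ for
some $p\in X$. Every squarefree form that takes both signs has one, since its
real zero set has dimension $n-1$ and its singular set has smaller dimension.
By a \emph{hyperbola} we mean a translate of a nonzero level set of
\begin{equation}\label{e:hyp}
a\|x_1\|^2-b\|x_2\|^2,\qquad a,b>0,
\end{equation}
where $x_1,x_2$ are the components of $x$ in two nonzero orthogonal subspaces,
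which need not span $X$.

\emph{Our aim is to show that, among the nonzero level sets of forms of degree
$m\geq2$ with a simple zero, the hyperbolas are the only ones whose projection
has a closed form.}

The result is Theorem~\ref{t:main}. It also covers nonsingular forms of degree
$m\geq3$ in $n\geq2$ variables, and all but finitely many level sets of
polynomials with a leading form of either kind. Some hypothesis is needed; see
Remark~\ref{r:sharp}. The main idea is to move the projected point far away along
a normal of the asymptotic cone $\{f=0\}$. In the limit, part of the Lagrange
system becomes the equation $z^m(1-z)=w$.

Section~\ref{s:general} collects the tools. Section~\ref{s:high} carries out
this limit and settles $m\geq4$. For $m=3$ the limit equation is solvable, and
Section~\ref{s:cubic} supplies the further arguments. Section~\ref{s:main}
treats quadrics and assembles the classification. We extend $\scal{\cdot}{\cdot}$
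bilinearly to $\CC^n$ and use the same letter for a subspace and its
complexification. If $\CC^n=R\oplus K$, then $v_R,v_K$ are the components of $v$.
A \emph{subquotient} of a group is a quotient of a subgroup.

\section{General properties of the Lagrange system}\label{s:general}

\begin{definition}
A meromorphic germ in the variables $u=(u_1,\dots,u_n)$ \emph{has a closed form}
if it belongs to the last member of a tower
$\CC(u)=K_0\subseteq\dots\subseteq K_r$ of fields of germs in which
$K_{j+1}=K_j(g_j)$, and either all $\partial_ig_j$ or all $(\partial_ig_j)/g_j$
lie in $K_j$. A projection \emph{has a closed form} if, on some open ball, it is
single-valued and analytic, and its coordinates have closed forms.
\end{definition}

This allows complex radicals, exponentials, logarithms, trigonometric functions
and their inverses, and integrals. One ball suffices, so formulas with case
distinctions are covered too. By the \emph{group} of an algebraic function we
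mean the Galois group of the normal closure of the field that it generates. The
following fact is classical; see \cite{Khov}.

\begin{fact}\label{f:closed}
An algebraic function has a closed form near a generic point if and only if its
group over $\CC(u)$ is solvable.
\end{fact}
\begin{proof}
A solvable group gives a formula in radicals. Conversely, let $G_j$ be the
Galois group over $K_j$ of the minimal polynomial over $K_0$. If $g_j$ is
transcendental over $K_j$, then $G_{j+1}=G_j$. Otherwise the conjugates of $g_j$
differ from it by additive, respectively multiplicative, constants, so
$K_{j+1}/K_j$ is abelian. Hence the $r$th derived subgroup of $G_0$ fixes a root.
It is normal in a transitive group, so it is trivial.
\end{proof}

If $\gamma$ is a regular value of $F$, every $x\in P_{C_\gamma}(u)$ satisfies the
\emph{Lagrange system}
\begin{equation}\label{e:L}
x+\lambda\nabla F(x)=u,\qquad F(x)=\gamma \tag{L}
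\end{equation}
for some $\lambda$. Write \eqref{e:L} as $\pi(x,\lambda)=(u,\gamma)$, with
$\pi\colon\CC^{n+1}\to\CC^{n+1}$. A solution is \emph{nondegenerate} if $d\pi$ is
invertible there. At $\lambda=0$ we have
$\det d\pi=-\scal{\nabla F}{\nabla F}\not\equiv0$, so $\CC(x,\lambda)$ is a finite
extension of $\CC(u,\gamma)$. Let $G(F)$ be the Galois group of its normal
closure. It acts transitively on the solutions of \eqref{e:L} for generic
$(u,\gamma)$, and it is their monodromy group \cite{Harris}.

We shall use three standard facts.

\begin{fact}\label{f:std}\
\begin{enumerate}
\item\label{f:spec} Let $A\supseteq\CC$ be an integrally closed domain, and let
$B$ be its integral closure in a finite Galois extension of its fraction field,
with group $G$. The residue field extension at any prime of $B$ is Galois, and
its group is a subquotient of $G$ \cite[V, \S2.2, Theorem~2]{Bourbaki}.
\item\label{f:class} In a finite permutation group, call two points equivalent
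if they are equal or their transposition is in the group. This is an invariant
equivalence relation, and the group contains the symmetric group of each
\emph{class}. So the classes of a transitive group have equal size, and those of
a solvable group have size at most $4$.
\item\label{f:three} A finite solvable $3$-transitive group has degree at most
$4$ \cite{Huppert}.
\end{enumerate}
\end{fact}

\begin{lemma}\label{l:limit}
Let $u$ and $\gamma$ be polynomials in some parameters. Let $(x,\lambda)$ be a
solution of \eqref{e:L} that is a meromorphic germ in these parameters and is
generically nondegenerate.
\begin{enumerate}
\item\label{l:limit1} Its group over the field of parameters is a subquotient of
$G(F)$.
\item\label{l:limit2} Suppose that the parameters are $(w,\tau)\in\CC^r\times\CC$
and that the germ is taken at $(w_0,0)$. If $z\in\CC(w,\tau,x,\lambda)$ is
holomorphic there, then the group of $z(\cdot,0)$ over $\CC(w)$ is a subquotient
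of $G(F)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:limit1}: By Zariski's main theorem, $\{\det d\pi\neq0\}$ is an open subset
of the normalization of the target of $\pi$ in $\CC(x,\lambda)$. Apply
Fact~\ref{f:std}\ref{f:spec} to the coordinate ring of the target, at a prime
above the point defined by our solution. Enlarging the base field to the field
of parameters replaces the group by a subgroup.

\ref{l:limit2}: The function $z(\cdot,0)$ is the residue of $z$ for the order of
vanishing along $\tau=0$. Combine \ref{l:limit1} with
Fact~\ref{f:std}\ref{f:spec} for $A=\CC(w)[\tau]_{(\tau)}$.
\end{proof}

\begin{proposition}\label{p:reduce}
The group $G(f)$ is solvable in each of the following cases.
\begin{enumerate}
\item\label{p:red1} $F=f$, and for one $\gamma_0\neq0$ some analytic solution
$x(u)$ of \eqref{e:L} at level $\gamma_0$ has a closed form. This holds in
particular if $P_{C_{\gamma_0}}$ has a closed form.
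\item\label{p:red2} $P_{C_\gamma}$ has a closed form for infinitely many $\gamma$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:red1}: By Euler's identity, $\gamma_0$ is a regular value. Put
$s=(\gamma/\gamma_0)^{1/m}$. Then $s\,x(u/s)$ is a solution at level $\gamma$, and
its multiplier is rational in it and $u$. This local inverse of $\pi$ generates a
copy of $\CC(x,\lambda)$. Apply Fact~\ref{f:closed}.

\ref{p:red2}: Let $G^0$ be the normal subgroup of $G(F)$ fixing all elements that
are algebraic over $\CC(\gamma)$. For all but finitely many $\gamma$, the value
$\gamma$ is regular, $\pi$ is a finite covering near $(u,\gamma)$ for generic $u$,
and the monodromy group obtained by moving $u$ alone is $G^0$. The last assertion
is the Bertini--Noether theorem \cite[Section~9.4]{FJ}. By Fact~\ref{f:closed},
$G^0$ induces a solvable group on one of its orbits. Since $G(F)$ permutes these
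orbits transitively, $G^0$ is solvable.

Now take $\gamma=\tau^{-m}$ and multiply $x$ and $u$ by $\tau$. We obtain the
Lagrange system of $f+O(\tau)$ at level $1$. Choose finitely many loops in $u$
that generate the monodromy group of $f$ at level $1$. For small $\tau$ they
permute the nearby solutions of the perturbed system in the same way. So this
group is a subquotient of $G^0$, and \ref{p:red1} applies to $f$.
\end{proof}

The map $\pi$ need not be proper. The next result tells us where solutions
cannot escape to infinity.

\begin{lemma}\label{l:bounded}
Let $c(u)$ be an algebraic function with $\scal{\nabla c}{\nabla c}\not\equiv0$.
For generic $u$, all solutions $(x,\lambda)$ of \eqref{e:L} stay bounded as
$\gamma\to c(u)$, and there are finitely many solutions at $\gamma=c(u)$.
\end{lemma}
\begin{proof}
On a branch of solutions put $\rho=\frac12\scal{x-u}{x-u}$. By \eqref{e:L},
\begin{equation}\label{e:drho}
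d\rho=\scal{u-x}{du}-\lambda\,d\gamma .
\end{equation}
Expand $\rho=\sum_a\rho_a(u)s^a$ as a Puiseux series in $s=\gamma-c(u)$. Suppose
that the least nonzero exponent $a$ is smaller than $1$. Then $u-x$ has leading
term $-a\rho_as^{a-1}\nabla c$, so $\rho$ has order $2a-2<\min\{a,0\}$. This is
absurd. Hence the first derivatives of $\rho$ are bounded, and so are $x$ and
$\lambda$. Finally, the preimage of a hypersurface under $\pi$ has dimension at
most $n$, so the fiber over a generic point of the hypersurface is finite.
\end{proof}

\section{Projections onto level sets of forms when $m\geq4$}\label{s:high}

In this section and the next, $F=f$.

\begin{lemma}\label{l:asym}
Let $p\in\CC^n$ satisfy $f(p)=0$ and $\scal{p}{p}\neq0$. Put $M=\nabla^2f(p)$,
$R=\ran M$ and $K=\ker M$. If $\CC^n=R\oplus K$ and $p\in R$, then the symmetric
group $S_{m+1}$ is a subquotient of $G(f)$.
\end{lemma}
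\begin{proof}
Let $\nu=\nabla f(p)$, so that $Mp=(m-1)\nu$. Set
\begin{equation}\label{e:subst}
u=\nu+\tau p,\qquad x=\tau z(p+\tau b),\qquad \lambda=(\tau z)^{1-m}.
\end{equation}
For $\tau z\neq0$, this is a local change of unknowns from $(x,\lambda)$ to
$(z,b)$. Write $\nabla f(p+\tau b)=\nu+\tau Mb+\tau^2N(b,\tau)$, where the
polynomial $N$ vanishes to second order at $b=0$. The first equation of
\eqref{e:L} is equivalent to
\begin{equation}\label{e:split}
Mb+\tau(zb+N)_R=(1-z)p,\qquad (zb+N)_K=0.
\end{equation}
At $(z,\tau,b)=(1,0,0)$ the derivative in $b$ is the invertible map
$b\mapsto(Mb,b_K)$. So \eqref{e:split} has a holomorphic solution $b(z,\tau)$.
Since $(m-1)\scal{\nu}{b}=\scal{p}{Mb}$, we get
\begin{equation}\label{e:value}
f(x)=\tau^{m+1}z^m\big(\scal{\nu}{b}+O(\tau)\big)
=\frac{\scal{p}{p}}{m-1}\,\tau^{m+1}\big(z^m(1-z)+O(\tau)\big).
\end{equation}
Take $\gamma=\scal{p}{p}\tau^{m+1}w/(m-1)$. Near $(w,\tau)=(0,0)$ we can solve
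$f(x)=\gamma$ for $z$ near $1$, and the resulting solution of \eqref{e:L} is
nondegenerate for $\tau\neq0$. The value of $\scal{x}{p}/(\tau\scal{p}{p})$ at
$\tau=0$ is a root of
\[
z^m(1-z)=w.
\]
The group of this equation is transitive of degree $m+1$. The critical point $0$
gives an $m$-cycle, so the group is $2$-transitive. The critical point $m/(m+1)$
gives a transposition, so the group is $S_{m+1}$. Apply Lemma~\ref{l:limit}.
\end{proof}

We call $f$ \emph{nonsingular} if $n\geq2$ and $\nabla f$ has no zero in
$\CC^n\setminus\{0\}$.

\begin{theorem}\label{t:high}
Suppose that $m\geq4$ and that $f$ has a simple zero or is nonsingular. Then
$S_{m+1}$ is a subquotient of $G(f)$. In particular, $G(f)$ is not solvable.
\end{theorem}
\begin{proof}
We find a point $p$ as in Lemma~\ref{l:asym}.

\textbf{Case 1:} $f$ has a simple zero. Let $p$ maximize $\|\nabla f\|$ on
$\{x\in X\mid f(x)=0,\ \|x\|=1\}$. Then $\nu\neq0$ and $\nu\perp p$, so the
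multiplier rule gives $M\nu=\alpha p+\beta\nu$. Here
$\alpha=\scal{\nu}{Mp}=(m-1)\|\nu\|^2\neq0$. Since $\nu\in R$, also $p\in R$.
As $M$ is real and symmetric, $\CC^n=R\oplus K$.

\textbf{Case 2:} $f$ is nonsingular. The projective hypersurface $f=0$ is reduced
of degree greater than $2$, so it is not contained in $\scal{x}{x}=0$. Its Gauss
map is given by forms of positive degree without common zeros, and hence is
finite. Choose a point $p$ on it with $\scal{p}{p}\neq0$ at which the Gauss map
is an immersion. If $Mk=0$, then $\scal{\nu}{k}=0$. So $k$ is a tangent vector
killed by the differential of the Gauss map, whence $k\in\CC p$. Since
$Mp\neq0$, we get $k=0$. Thus $M$ is invertible.
\end{proof}

\begin{remark}
The simple group $A_{m+1}$ is not a subquotient of $S_m$. So, in the setting of
Theorem~\ref{t:high}, the projection is out of reach even if roots of arbitrary
polynomials of degree at most $m$ may be adjoined repeatedly. In the terminology
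of \cite{Duff}, the Galois width is at least $m+1$.
\end{remark}

\section{Projections onto level sets of forms when $m=3$}\label{s:cubic}

For a cubic form $f$, define a commutative bilinear product by
$xy:=\frac12\nabla^2f(x)y$. Then $\scal{xy}{z}$ is symmetric in $x,y,z$, and
\[
\nabla f(x)=x^2,\qquad f(x)=\tfrac13\scal{x}{x^2}.
\]
We want to show that $G(f)$ is not solvable if $f$ has a simple zero. The form
is invariant under translations by $V=\{p\in X\mid pX=0\}$. Restricting it to
$V^\perp$ preserves both $G(f)$ and the existence of a simple zero. Therefore we
assume in this section, aiming at a contradiction, that
\begin{empheq}[box=\mybluebox]{equation}\label{e:assume}
\text{$f$ is cubic, $f$ has a simple zero, $V=\{0\}$, and $G(f)$ is solvable.}
\end{empheq}

\subsection{Excluding real critical points}

Let $W=\{p\in X\setminus\{0\}\mid p^2=0\}$. For $p\in W$ put $H=\nabla^2f(p)$,
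$R=\ran H$ and $K=\ker H$. Then $p\in K$, and $H\neq0$ by \eqref{e:assume}.

\begin{lemma}\label{l:bott}
Near each $p\in W$, the set $W$ is a manifold with tangent space $K$ at $p$.
Moreover, $kk'\in R$ for all $k,k'\in K$.
\end{lemma}
\begin{proof}
Let $\chi(k)\in R$ be the local solution of $(\nabla f(p+k+\chi(k)))_R=0$, for
$k\in K$. Then $\chi(k)=O(\|k\|^2)$, and for $y\in R$,
\[
f(p+k+\chi(k)+y)=\psi(k)+\tfrac12\scal{y}{Hy}+O\big(\|y\|^2(\|k\|+\|y\|)\big),
\]
where $\psi(k)=f(k)+O(\|k\|^4)$. Both assertions follow once we know that
$\psi\equiv0$. Suppose instead that the Taylor series of $\psi$ starts with a
nonzero form $h$ of degree $d\geq3$.

\textbf{Step 1: rescaling.} Fix a complex $v\in R$ with $\scal{v}{Hv}=2$. For
small $\tau>0$ and parameters $(w,g)\in K\times\CC$, put
\[
u=p+\tau(w+Hv),\quad \gamma=\tau^dg,\quad
x=p+\tau k+\chi(\tau k)+\tau\mu y,\quad \mu=\frac1\lambda=\frac{\tau^{d-2}}{\ell}.
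\]
Differentiate the Lagrangian $\frac12\scal{x-u}{x-u}+\lambda(f(x)-\gamma)$ in $y$
and $k$. Then \eqref{e:L} takes the form
\begin{equation}\label{e:two}
\begin{gathered}
y=v+O(\tau+|\mu|),\qquad k+\ell\nabla h(k)=w+O(\tau+|\mu|),\\
h(k)+\tau^{d-2}\ell^{-2}\big(\tfrac12\scal{y}{Hy}+O(\tau)\big)=g+O(\tau).
\end{gathered}
\end{equation}
The errors are holomorphic, and uniform for bounded $k,y,\ell,w$.

For generic $(w,g)$ and small $\tau$, this system has two kinds of nondegenerate
solutions. The first kind are the perturbations of the solutions $(k,\ell)$ of
the Lagrange system of $h$; call this set $\Omega$. The second kind are two
solutions $s_\pm$ with
\[
k\to w,\qquad \ell\sim\pm\big(\tau^{d-2}/(g-h(w))\big)^{1/2}.
\]
Both kinds persist along any fixed generic loop in $(w,g)$. So finitely many
such loops act transitively on $\Omega$ and preserve $\{s_+,s_-\}$.

Also $|\Omega|\geq d$. Indeed, let $w$ maximize $|h|$ on the real unit sphere of
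$K$. Then $k=zw$ gives a solution for $h$ whenever $z^dh(w)=g$. It is
nondegenerate at $z=1$, and hence for all but finitely many $z$.

\textbf{Step 2: joining the two kinds.} Fix a generic $w$, and put
$a=\scal{\nabla h(w)}{\nabla h(w)}\neq0$. Choose $r>0$ small, then a small disc
$D$ centered at $h(w)$, and finally $\tau$ small. Base all loops at a point of
$\{w\}\times\partial D$.

By Lemma~\ref{l:bounded}, applied to $h$ with $c=h$, the solutions for $h$ tend to
isolated solutions as $g\to h(w)$. Exactly one of them, say $\omega$, tends to
$\ell=0$, because $\ell=0$ forces $k=w$ and this solution is nondegenerate. For
$g\in D$ the others stay in small balls that avoid $\ell=0$. The number of
solutions in these balls is stable under perturbation. So loops in $D$ preserve
$\Omega\setminus\{\omega\}$.

On the annulus $r\tau^{(d-2)/2}\leq|\ell|\leq r$ we can eliminate $y$, and $k$
near $w$, from \eqref{e:two}. As $\tau\to0$, this gives
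\[
g-h(w)=-a\ell+O(\ell^2)+o(1)+\tau^{d-2}\ell^{-2}(1+o(1)).
\]
By the argument principle there are exactly three roots for every $g\in D$. Over
$\partial D$ they are $\omega,s_+,s_-$. The loop $\partial D$ fixes $\omega$ and
exchanges $s_\pm$. If all loops in $D$ fixed $\omega$, its coordinate $\ell$ would
be holomorphic and zero-free on $D$, with winding number $1$ on $\partial D$.
This is impossible. Hence the loops in $D$ induce $S_3$ on $\{\omega,s_+,s_-\}$.

\textbf{Step 3: the group.} Consider the group that all these loops induce on
$\Omega\cup\{s_+,s_-\}$. The stabilizer of both $s_+$ and $s_-$ is transitive on
$\Omega$, since a loop from Step~1 carrying $\omega$ to a given point may be
preceded by $\partial D$. By Step~2, the group is therefore $3$-transitive. Its
degree is at least $5$, and it is solvable by Lemma~\ref{l:limit}\ref{l:limit1}.
This contradicts Fact~\ref{f:std}\ref{f:three}.
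\end{proof}

\begin{proposition}\label{p:nocrit}
$W=\varnothing$; that is, $x^2\neq0$ for every real $x\neq0$.
\end{proposition}
\begin{proof}
Suppose not. Maximize $\scal{p}{v^2}$ over unit vectors $p\in W$ and $v\in X$.
The maximum $\alpha$ is positive, and by Lemma~\ref{l:bott} a maximizer satisfies
\[
pv=\alpha v,\qquad (v^2)_K=\alpha p.
\]
In particular, $v\in R$. The operator $Bk=2(vk)_K$ on $K$ is symmetric and
$Bp=0$. So there is an orthogonal decomposition $K=\ran B\oplus\RR p\oplus K_1$
with $BK_1=0$. Let $u=Hv+\tau p$, and substitute
\begin{gather*}
x=\sigma t(p+\sigma b),\qquad \lambda=\sigma^{-3}t^{-2},\qquad
\tau=\sigma(t+\alpha+\sigma\theta),\\
b=v+k_1+\sigma(y+k_0),\qquad y\in R,\quad k_0\in\ran B,\quad k_1\in K_1.
\end{gather*}
For $\sigma t\neq0$, this is a local change of variables from $(x,\lambda,\tau)$
to $(\sigma,t,\theta,y,k_0,k_1)$. The first equation of \eqref{e:L} becomes
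\[
Hy+b^2-(\alpha+\sigma\theta)p+\sigma tb=0.
\]
Take its $R$-component, and its $K$-component divided by $\sigma$. Since
$KK\subseteq R$, we obtain
\[
Hy+((v+k_1)^2)_R=O(\sigma),\qquad
Bk_0-\theta p+tk_1+2((v+k_1)y)_K=O(\sigma).
\]
At $\sigma=0$, the first equation gives $y$ as a polynomial in $k_1$. The
$K_1$-component of the second then reads $tk_1+q(k_1)=0$, with $q$ a polynomial
independent of $t$. For large $t$ it has a nondegenerate solution. The other
components determine $k_0$ and $\theta$. By the implicit function theorem, the
solution extends holomorphically in $(\sigma,t)$.

We have $f(x)=\sigma^5t^3(\alpha+O(\sigma))$. With $z=t/(t+\alpha)$ and $\tau$ as
parameters, this gives
\[
x=\tau\big(zp+O(\tau)\big),\qquad
f(x)=\alpha^{-1}\tau^5\big(z^3(1-z)^2+O(\tau)\big).
\]
Put $\gamma=\alpha^{-1}\tau^5w$. As in Lemma~\ref{l:asym}, the group of
$z^3(1-z)^2=w$ is a subquotient of $G(f)$. It is transitive of prime degree, and
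the critical point $3/5$ gives a transposition. So it is $S_5$, contrary to
\eqref{e:assume}.
\end{proof}

\subsection{Four solutions near an asymptote}

The real hypersurface $\{f=0\}\setminus\{0\}$ is now smooth and nonempty. Let $p$
vary in a small open piece of it on which $M=\nabla^2f(p)$ has constant rank.
From here on,
\[
\nu=p^2=\tfrac12Mp,\qquad R=\ran M,\qquad K=\ker M.
\]
Note that $\nu$ is orthogonal to $p$ and to $K$.

\begin{lemma}\label{l:kernel}
We have $p\in R$, and $kk'=\scal{k}{k'}\nu/\|p\|^2$ for all $k,k'\in K$.
\end{lemma}
\begin{proof}
Extend $k$ to a local section of $K$, differentiate $Mk=0$ in a direction
$\dot p\perp\nu$, and pair with $k'$. This gives $\scal{\dot p}{kk'}=0$, so
$kk'\in\RR\nu$. Hence on $L=\RR p\oplus K$ we have $aa'=\scal{a}{Aa'}\nu$ for a
symmetric operator $A$, and $f$ vanishes on $L$. Since $\scal{p}{Ap}=1$,
Proposition~\ref{p:nocrit} shows that $A$ is positive definite. It suffices to
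prove that $A$ is a multiple of $\Id$, for then $pk=0$ gives $p\perp K$.

For $(w,g)\in L\times\CC$, put $u=\nu+\tau w$, $\gamma=\tau^4g$, $x=\tau a$ and
$\lambda=\ell/\tau^2$. Then \eqref{e:L} says that $(a,\ell)\in\CC^{n+1}$ is a
critical point of $\Phi_0+\tau\Phi_1$, where
\[
\Phi_0=\ell f(a)-\scal{\nu}{a},\qquad \Phi_1=\tfrac12\scal{a-w}{a-w}-\ell g.
\]
The points $(a,1/\scal{a}{Aa})$ with $a\in L$ form a manifold $\mathcal M$ of
critical points of $\Phi_0$. The kernel of the Hessian of $\Phi_0$ at $(p,1)$ is
given by $M\dot a+\dot\ell\nu=0$ and $\scal{\nu}{\dot a}=0$. It has dimension
$\dim L$, so it is the tangent space of $\mathcal M$. Write the coordinates normal
to $\mathcal M$ as $\tau$ times new unknowns. The implicit function theorem then
continues a nondegenerate critical point of $\Phi_1|_{\mathcal M}$ near $(p,1)$
holomorphically to a solution of \eqref{e:L}, nondegenerate for $\tau\neq0$.

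Such a critical point exists for $(w,g)$ near $(p,0)$. With $s=2g\ell^2$, it
satisfies $a=(\Id+sA)^{-1}w$. If $A$ has eigenvalues $\alpha_i$ in an orthonormal
eigenbasis, then
\begin{equation}\label{e:eight}
2g=s\,r(s)^2,\qquad r(s)=\sum_i\frac{\alpha_iw_i^2}{(1+\alpha_is)^2}.
\end{equation}
This equation is irreducible, being linear in $g$. By Lemma~\ref{l:limit} its
group is solvable, and by Fact~\ref{f:std}\ref{f:spec} this remains true when $w$
is specialized.

Suppose that $\alpha_1\neq\alpha_2$, and set $w_i=0$ for $i>2$. Then $s\,r(s)^2$
has degree $8$. Its zeros on the Riemann sphere have multiplicities $1,2,2,3$ for
generic $w$, and $3,2,3$ when $w\neq0$ is such that $r(0)=0$. So the group
contains elements of these two cycle types, and hence a $3$-cycle and a
transposition. By Fact~\ref{f:std}\ref{f:class}, its classes have size $2$ or
$4$. But a $3$-cycle preserves no partition into pairs, and an element of type
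$(3,2,3)$ preserves no partition into two quadruples. This is a contradiction.
\end{proof}

We return to the substitution \eqref{e:subst}, where now $N=b^2$. At $\tau=0$,
the first equation of \eqref{e:split} determines $b_R$ and gives
$\scal{\nu}{b_R}=(1-z)\|p\|^2/2$. By Lemma~\ref{l:kernel},
$2(b_Rb_K)_K=(1-z)b_K$ and $(b_K^2)_K=0$. So the second equation is
$b_K+(b_R^2)_K=0$. Thus, for small $\tau$, the system \eqref{e:split} has a
nondegenerate solution $b(z,\tau)$ on the whole disc $|z|\leq2$. It is analytic in
$p$, and $b(1,\tau)=0$.

By \eqref{e:value}, for $0<|\gamma|<\frac12\|p\|^2|\tau|^4$ the system
\eqref{e:L} has four solutions of this kind with $|z|<2$, counted with
multiplicity. We call them the \emph{cluster}. As $\gamma\to0$, three of them
tend to $z=0$ and one tends to $z=1$. Apart from $z=0$, the function
$z\mapsto f(x)$ has just one critical point in the disc. It is simple, lies near
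$3/4$, and has critical value
\[
c=\tfrac{27}{512}\|p\|^2\tau^4+O(\tau^5).
\]

\subsection{Finding a transposition}

A loop of $\gamma$ around $c$ exchanges two members of the cluster. We must show
that it moves no other solution.

\begin{lemma}\label{l:transp}
For generic $p$ and generic small $\tau$, the monodromy of $\gamma$ around $c$ is a
transposition in $G(f)$.
\end{lemma}
\begin{proof}
We use $(p,\tau)$ as local coordinates for $u=p^2+\tau p$. The symbols $O$, $o$
and $\ord$ refer to Puiseux expansions in $\tau$ whose coefficients are analytic
near a generic $p$.

\textbf{Step 1: derivatives.} A velocity $(\dot p,\dot\tau)$ with
$\dot p\perp\nu$ gives $\dot u=(M+\tau)\dot p+\dot\tau p$. This map is
multiplication by $\tau$ on $K$. It sends $(R\cap\nu^\perp)\times\CC$ to $R$, and
does so invertibly at $\tau=0$. Hence, for $\dot u=O(1)$,
\begin{equation}\label{e:vel}
\dot\tau=\scal{\dot u}{p}/\|p\|^2+O(\tau),\qquad \dot p=\dot u_K/\tau+O(1).
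\end{equation}
So $c$ is a function of $u$. Its graph consists of critical values of $\pi$, so
it is algebraic and homogeneous of degree $3$. By \eqref{e:vel} and $K\perp p$,
\[
\nabla c=\varepsilon e,\qquad \varepsilon=\tfrac{27}{128}\tau^3,\qquad e=p+O(\tau).
\]
Euler's identity gives $\scal{e}{u}=\frac34\|p\|^2\tau+O(\tau^2)$, and therefore
$\scal{e}{\nu}=-\frac14\|p\|^2\tau+O(\tau^2)$.

Let $E$ be the symmetric operator $x\mapsto2ex$. Then $E=M+O(\tau)$. By
Lemma~\ref{l:kernel}, its block on $K$ is $-\frac\tau2\Id+O(\tau^2)$. If
$\theta=\theta_1\tau+o(\tau)$ with $\theta_1\neq\frac12$, it follows that
$(E+\theta)^{-1}=O(1/\tau)$. A bounded vector in $R+O(\tau)$ can be written as
$(E+\theta)v'+O(\tau)$ with $v'$ bounded. Thus, for such $\theta$,
\begin{equation}\label{e:res}
(E+\theta)^{-1}v=O(1)\quad\text{whenever } v=O(1)\text{ and }v_K=O(\tau).
\end{equation}
This applies to $v=u$ and to $v=e$.

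\textbf{Step 2: degenerate solutions.} By Lemma~\ref{l:bounded}, it suffices to
show that for generic $u$ there is only one degenerate solution at $\gamma=c(u)$,
namely the double point of the cluster. Let $(x(u),\lambda(u))$ be any branch of
such solutions. The range of $d\pi$ there is a proper subspace containing the
tangent space of the graph of $c$, so the two are equal. This means that
\[
x^2=\varepsilon(e+\lambda Ex),\qquad \scal{e}{x^2}=0.
\]
As $\scal{e}{e}\neq0$, we have $\lambda\neq0$. Put $\mu=1/\lambda$ and
$\theta=\mu^2/\varepsilon$. Together with \eqref{e:L}, these identities give
\begin{gather}
x^2=\mu(u-x),\qquad (E+\theta)x=\theta u-\mu e,\label{e:A}\\
\scal{e}{x}=\scal{e}{u}=\tfrac34\|p\|^2\tau+O(\tau^2),\qquad
2\scal{e^2}{x}=-\mu\scal{e}{e}.\label{e:B}
\end{gather}

\textbf{Step 3: $0<\ord\mu\leq2$.} If $\ord\mu>2$, then $\theta=o(\tau)$. So
$x=o(\tau)$ by \eqref{e:res} and \eqref{e:A}, contrary to \eqref{e:B}. If
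$\ord\mu\leq0$, rewrite the second equation of \eqref{e:A} as
$(\mu^2+\varepsilon E)(u-x)=\varepsilon(\mu e+Eu)$. Then $u-x=O(\tau^3/\mu)$, so
$x=\nu+O(\tau)$ and $x^2=O(\tau^3)$. Hence $\nu^2=0$, contrary to
Proposition~\ref{p:nocrit}.

\textbf{Step 4: $x=O(\tau)$.} Consider $\phi=\scal{u}{x}-\frac12\scal{x}{x}$ as a
function of $u$ along our branch. By \eqref{e:drho} and Step~3,
\[
\nabla\phi=x+\lambda\varepsilon e=x+O(\tau).
\]
Also $\scal{u}{\nabla\phi}=\scal{u}{x}+3\lambda c=2\phi$, because
$3\lambda c=\scal{x}{u-x}$. From \eqref{e:B} and Step~3,
\begin{equation}\label{e:C}
\scal{e}{\nabla\phi}=O(\tau),\qquad \scal{e^2}{\nabla\phi}=o(1).
\end{equation}
Suppose that $\ord\phi=0$. Writing $e=p+\tau e_1$, we have
$(e^2-u)/\tau=Me_1-p+O(\tau)$, and the $K$-component of this vector is $O(\tau)$.
By \eqref{e:vel}, $\scal{e^2-u}{\nabla\phi}=o(1)$. Then \eqref{e:C} gives
$2\phi=o(1)$, a contradiction. So $\ord\phi\neq0$. Now \eqref{e:vel} with
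$\dot u=e$ shows that $\scal{e}{\nabla\phi}$ has order exactly $\ord\phi-1$.
Hence $\phi=O(\tau^2)$ by \eqref{e:C}. Using \eqref{e:vel} once more, we get
$\nabla\phi=O(\tau)$, and so $x=O(\tau)$.

\textbf{Step 5: uniqueness.} By \eqref{e:A} and Steps 3 and 4, $\ord\mu=2$. Write
$x=\tau\zeta+o(\tau)$ and $\theta=\theta_1\tau+o(\tau)$. Then \eqref{e:A} gives
$M\zeta=\theta_1\nu$, so $\zeta\in\frac12\theta_1p+K$. By \eqref{e:B},
$\theta_1=\frac32$, and \eqref{e:res} is available.

Let $(x',\mu',\theta')$ belong to a second branch, and put
$\kappa=(\mu+\mu')/\varepsilon$. Subtracting the equations \eqref{e:A} yields
\[
x'-x=(\mu'-\mu)(E+\theta')^{-1}\big(\kappa(u-x)-e\big).
\]
If $\mu'=\mu$, the branches coincide. Otherwise put $v=(E+\theta')^{-1}e=O(1)$.
Since $\scal{e}{x'-x}=0$, we have $\kappa\scal{v}{u-x}=\scal{v}{e}$. Now
$Mv=p+O(\tau)$, so
\[
\scal{v}{u-x}=\tfrac12\scal{Mv}{p}+O(\tau)=\tfrac12\|p\|^2+O(\tau).
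\]
Hence $\kappa=O(1)$. This gives $\mu+\mu'=O(\tau^3)$ and $x'-x=O(\tau^2)$. The
first equation of \eqref{e:A} then gives $\mu'-\mu=O(\tau^3)$. So
$\mu=O(\tau^3)$, contrary to $\ord\mu=2$.
\end{proof}

\begin{theorem}\label{t:cubic}
If a cubic form $f$ has a simple zero, then $G(f)$ is not solvable.
\end{theorem}
\begin{proof}
Assume \eqref{e:assume}. Fix a generic real $p$ as above, and let
$u=\nu+\tau p$. The loops of $\gamma$ around $0$ and $c$ act on the cluster as they
do on the roots of $z^3(1-z)=w$, so they induce $S_4$. By Lemma~\ref{l:transp} and
conjugation, $G(f)$ contains every transposition of the cluster. By
Fact~\ref{f:std}\ref{f:class}, the cluster is therefore an entire class.

Put $y(\tau)=p+\tau b(0,\tau)$. For small $\tau\neq0$ it is a nondegenerate
solution of
\[
y^2=\nu+\tau p,
\]
and $f(y)\neq0$. So $y$ is an algebraic function of $\tau$, real for small real
$\tau$. As $\gamma\to0$, one member of the cluster tends to
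$(x,\lambda)=(\tau p,\tau^{-2})$, and the other three satisfy
\[
x=(\gamma/f(y))^{1/3}\,(y+o(1)).
\]

Move $\tau$ along any loop in $\CC$ that avoids a finite exceptional set, keeping
$\gamma$ fixed and sufficiently small. By the implicit function theorem, both
descriptions persist along the loop, with $y$ continued analytically. The solution
near $(\tau p,\tau^{-2})$ returns to itself. Since the cluster is a class, it also
returns to itself. Hence the continuation of $y$ is proportional to $y$.

The ratios of the coordinates of $y$ are thus single-valued algebraic functions,
so they are rational, with real coefficients. Therefore $y$ is proportional to a
real polynomial vector $Y(\tau)$ that vanishes for no $\tau$. We have
\[
Y(\tau)^2=r(\tau)(\nu+\tau p),
\]
where $r=\scal{Y^2}{\nu}/\|\nu\|^2$ is a real polynomial. By
Proposition~\ref{p:nocrit}, the leading coefficient of $Y$ has nonzero square.
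So $\deg r=2\deg Y-1$ is odd, and $r$ has a real root $\tau_0$. Then $Y(\tau_0)$ is
a nonzero real vector with square zero. This contradicts
Proposition~\ref{p:nocrit}.
\end{proof}

\section{Projections onto polynomial constraint sets}\label{s:main}

It remains to treat $m=2$, where classical tools suffice. After a translation and
the removal of a constant,
\begin{equation}\label{e:quad}
F(x)=\sum_{i=1}^ka_i\|x_i\|^2+\scal{\beta}{x_0}
\end{equation}
for an orthogonal decomposition $X=X_0\oplus\dots\oplus X_k$. Here $\beta\in X_0$,
the spaces $X_1,\dots,X_k$ are nonzero, and the $a_i$ are distinct and nonzero.

\begin{proposition}\label{p:quad}
Let $F$ be given by \eqref{e:quad}, let $C_\gamma\neq\varnothing$, and assume that
$\gamma\neq0$ if $\beta=0$. Then $P_{C_\gamma}$ has a closed form if and only if
either $k=1$, or $k=2$ and $\beta=0$.
\end{proposition}
\begin{proof}
The level sets are related by dilations if $\beta=0$, and by translations
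otherwise. As in Proposition~\ref{p:reduce}\ref{p:red1}, a closed form makes
$G(F)$ solvable. The converse follows from Fact~\ref{f:closed} and
Lemma~\ref{l:limit}\ref{l:limit1}. For generic $u$, the system \eqref{e:L} gives
$x_i=u_i/(1+2a_i\lambda)$, $x_0=u_0-\lambda\beta$, and
\[
\sum_{i=1}^k\frac{a_i\|u_i\|^2}{(1+2a_i\lambda)^2}-\|\beta\|^2\lambda
+\scal{\beta}{u_0}-\gamma=0.
\]
This equation has degree $d=2k$ if $\beta=0$, and $d=2k+1$ otherwise. If $d\leq4$,
it is solvable.

Let $d\geq5$. Consider the projective curve parametrized by $1$ and the
$(1+2a_i\lambda)^{-2}$, together with $\lambda$ if $\beta\neq0$. The
parametrization is birational, because $\lambda$ is a linear combination of $1$,
$(1+2a_1\lambda)^2$ and $(1+2a_2\lambda)^2$. Our equation describes a generic
hyperplane section of this curve of degree $d$. Its group over the field of
coefficients is $S_d$, by the uniform position lemma \cite[III, \S1]{ACGH}. Passing
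to $\CC(u,\gamma)$ adjoins only indeterminates and square roots. So $G(F)$ contains
$A_d$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{t:main}
Let $F$ be a real polynomial of degree $m\geq2$ on $\RR^n$ whose leading form $f$
has a simple zero. Then the following are equivalent:
\begin{enumerate}
\item\label{m:1} $P_{C_\gamma}$ has a closed form for infinitely many $\gamma$.
\item\label{m:2} Up to a translation and an additive constant, $F$ has the form
\eqref{e:hyp}.
\end{enumerate}
When $F=f$, they are also equivalent to:
\begin{enumerate}[resume]
\item\label{m:3} $P_{C_\gamma}$ has a closed form for some $\gamma\neq0$.
\end{enumerate}
If instead $f$ is nonsingular and $m\geq3$, then \ref{m:1} fails, and so does
\ref{m:3} when $F=f$.
\end{theorem}
\begin{proof}
Let $m\geq3$. A nonsingular real cubic vanishes somewhere on the real unit
sphere, and so has a simple zero. Hence $G(f)$ is not solvable under either
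hypothesis, by Theorems~\ref{t:high} and~\ref{t:cubic}. Now apply
Proposition~\ref{p:reduce}.

Let $m=2$. A quadratic form with a simple zero is indefinite, so the $a_i$ in
\eqref{e:quad} take both signs. By Proposition~\ref{p:quad}, a closed form exists
exactly when $k=2$ and $\beta=0$, which is \ref{m:2}.
\end{proof}

\begin{example}
Let $\gamma\neq0$.
\begin{enumerate}
\item A nonzero multilinear form $T$ is squarefree and indefinite. So the
constraint $T(x_1,\dots,x_m)=\gamma$ has no closed-form projection when $m\geq3$.
This includes $\scal{x}{Ay}=\gamma$ with $x$, $A$ and $y$ all variable.
\item For a fixed matrix $B\neq0$, the constraint $\scal{x}{By}=\gamma$ has a
closed-form projection if and only if the nonzero singular values of $B$ are all
equal. Up to isometries, scaling and free variables, the constraint of \cite{BLW}
is thus the only multilinear one of degree at least $2$ that has a formula.
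\item For $d\geq2$, the projection onto $\mathrm{SL}(d,\RR)$ in the Frobenius norm
has a closed form if and only if $d=2$.
\item For $n\geq2$ and every integer $m\geq3$, the projection onto the unit ball of
$\ell_m^n$ has no closed form on any open set outside that ball. Indeed, by
symmetry we may assume that $u$ has positive coordinates. Then the projection
solves \eqref{e:L} for the nonsingular form $\sum_ix_i^m$. Apply
Proposition~\ref{p:reduce}\ref{p:red1} and Theorems~\ref{t:high}
and~\ref{t:cubic}.
\end{enumerate}
\end{example}

\begin{remark}\label{r:sharp}
Exceptional levels do occur: $\{x_1x_2x_3=0\}$ is a union of planes. The hypothesis
on $f$ cannot be omitted either. The quartic $\|x\|^2\|y\|^2-\scal{x}{y}^2$ equals
$\sigma_1^2\sigma_2^2$, where $\sigma_1,\sigma_2$ are the singular values of the
matrix $[x\ y]$. For $\gamma>0$, von Neumann's trace inequality reduces the
projection onto its level set to the projection onto the planar hyperbola
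$\sigma_1\sigma_2=\sqrt\gamma$. So it has a closed form. We do not classify the
forms that, like this one, are singular and have no simple zero.
\end{remark}

\end{document}
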